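# THE COST OF SELECTING A SOLUTION FOR A CLASS OF MONOTONE VARIATIONAL INEQUALITIES WITH AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality governed by $I-T$, with $T$ nonexpansive, in an infinite-dimensional Hilbert space. Suppose that a solution of norm at most $R$ exists, that the feasible set is bounded and contains the ball of radius $4R$ about the origin, and that a linear error bound holds with constant $\kappa>1/2$. The solution set can then be approached at a geometric rate. We show that no solution determined by the solution set alone can be computed nearly as fast. Whatever rule selects the solution, every randomized method using $N$ values of $T$ has worst-case mean square error at least $(2\kappa-1)R^2/(N+2\kappa-1)$. A regularized iteration for the minimum-norm solution attains this bound asymptotically, constant included. For error bounds with a general modulus $\omega$ satisfying $\omega(R)\ge4R$, we find the optimal order of the error, both for these variational inequalities and for smooth convex minimization.

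*Key words and phrases:* Regularization, Variational inequality, Nonexpansive mapping, Error bound, Oracle complexity.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, with $0\in C$, and let $T:C\to H$ be nonexpansive. We consider the *variational inequality* (VI)

$$x^*\in C,\qquad \langle (I-T)x^*,x-x^*\rangle\ge0,\quad x\in C. \tag{1.1}$$

Its solution set $S=S(T)$ is the fixed point set of $P_CT$, where $P_C$ is the metric projection. We assume that $S\neq\emptyset$.

Since $S$ may contain many points, (1.1) is ill-posed. Chen, Su and Xu [6], in the tradition of Browder [3] and Halpern [8], regularize it by a contraction $f$. For self-mappings $T$ and $f$ of $C$ they study the problems

$$x_t\in C,\qquad \langle t(I-f)x_t+(1-t)(I-T)x_t,\,x-x_t\rangle\ge0,\quad x\in C, \tag{1.2}$$

and the iteration

$$x_{n+1}=P_C\big(t_nf(x_n)+(1-t_n)Tx_n\big). \tag{1.3}$$

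Under suitable conditions on $\{t_n\}$, both converge in norm to the fixed point of $P_Sf$. This limit depends on $T$ only through $S$. For $f=0$ it is the minimum-norm solution.

Unregularized methods lack this property, but they can be very fast. Put $r(x)=\|x-P_CTx\|$, and suppose that the *error bound*

$$d(0,S)\le R,\qquad d(x,S)\le\omega(r(x))\quad\text{for } x\in C,\ \|x\|\le 2R, \tag{1.4}$$

holds with $\omega(s)=\kappa s$. Then the iterates $x_{n+1}=\frac12(x_n+P_CTx_n)$, $x_0=0$, satisfy $d(x_n,S)^2\le(1-\frac1{4\kappa^2})^nR^2$ (cf. [2]). One may therefore ask whether a better algorithm, or a better choice of the distinguished solution, could remove the ill-posedness and keep this speed.

We prove that this is impossible, and that regularization is already optimal. Let $\mathcal E_N(\mathcal P)$ be the least worst-case mean square error attainable with $N$ evaluations on a class $\mathcal P$ of problems, when one is free to choose both the method and the rule $S\mapsto\sigma(S)\in S$ that selects the target. Let $\mathcal N(\omega,R)$ be the class of VIs satisfying (1.4), and let $\mathcal G(\omega,R)$ be the corresponding class of convex minimization problems with $1$-Lipschitz gradient. Precise definitions are given in Section 2.

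**Theorem 1.1.** *Let $H$ be separable and infinite-dimensional, and let $C$ be bounded and contain the ball of radius $4R$ about $0$.*

(i) *If $\omega(s)=\kappa s$ with $\kappa>1/2$, then*

$$\frac{2\kappa-1}{N+2\kappa-1}\,R^2\le\mathcal E_N(\mathcal N(\omega,R))\le\frac{2\kappa-1+o(1)}{N}\,R^2 .$$

*The lower bound holds for every $N\ge1$, and $o(1)$ refers to $N\to\infty$ with $\kappa$ fixed.*

(ii) *If $\omega$ is any modulus with $\omega(R)\ge4R$, then, up to absolute constant factors,*

$$\mathcal E_N(\mathcal N(\omega,R))\asymp R\min\{R,\omega(R/N)\}.$$

(iii) *For the same moduli, and again up to absolute constant factors,*

$$\mathcal E_N(\mathcal G(\omega,R))\asymp R\min\{R,\omega(R/N^2)\}.$$

All the upper bounds are attained by the minimum-norm rule. The rates in (i) and (ii) are attained by (1.3), applied to $P_CT$ with $f=0$ and one sequence $\{t_n\}$ independent of $\omega$ and $R$. Thus, for fixed $\kappa$, coming within $\varepsilon$ of some solution takes $O(\log(R/\varepsilon))$ evaluations. Coming within $\varepsilon$ of a selected solution takes asymptotically $(2\kappa-1)R^2/\varepsilon^2$ evaluations even for the best rule. We do not determine the sharp constants in (ii) and (iii).

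The closest earlier results concern the residual. Sabach and Shtern [12] and Lieder [9] proved that $r(x_n)=O(1/n)$ for iterations of the type (1.3), and Park and Ryu [11] showed that Lieder's bound is optimal among deterministic methods. For selection among the minimizers of a convex function, Zhang, Chen, Xu and Zhang [15] proved an intractability result in the absence of an error bound. Chen, Shi, Jiang and Wang [5] obtained accelerated upper bounds under Hölder error bounds. Ahn et al. [1] studied a related question, the sensitivity of the output to inexact computations; here all evaluations are exact.

The orders of our upper bounds come from familiar techniques. The main contributions are the lower bounds, their validity for every selection rule, and the sharp constant in (i). We borrow from Nemirovsky and Yudin [10] the idea of linear forms that can be discovered only one at a time; see [7] for its smoothed version. We also use the random rotation argument of [4, 14]. The new step is to describe one polyhedron in many ways, and to turn each description into a nonexpansive mapping with an error bound by means of a complementarity problem.

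Section 2 contains definitions and known facts. Sections 3 and 4 estimate the errors of (1.2) and (1.3). The lower bounds for VIs are proved in Section 5, and Section 6 treats minimization.

## 2. Preliminaries

We use the following concepts.

(i) A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(s)/s$ is nonincreasing for $s>0$. Thus $\omega(as)\le a\omega(s)$ for $a\ge1$. Examples are $\kappa s^\alpha$ with $0<\alpha\le1$.

(ii) $\mathcal N(\omega,R)$ consists of the nonexpansive mappings $T:C\to H$ satisfying (1.4).

(iii) $\mathcal G(\omega,R)$ consists of the convex functions $\varphi:H\to\mathbb R$ with $1$-Lipschitz gradient for which $T=(I-\nabla\varphi)|_C$ belongs to $\mathcal N(\omega,R)$. In this case $S=\operatorname{argmin}_C\varphi$.

(iv) An *$N$-step method* $\mathcal A$ successively chooses $x_1,\dots,x_N\in C$ and receives the answers $Tx_j$. For the class $\mathcal G$ it also receives $\varphi(x_j)$. It then returns a point $x_{N+1}=\mathcal A(T)$. Each $x_j$ is an everywhere defined Borel function of the preceding answers and a random seed. The method may depend on $C,\omega,R,N$. Since projecting onto $C$ does not increase the error, we assume that $\mathcal A(T)\in C$.

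(v) A *selection rule* assigns to each nonempty closed convex set $S\subset C$ a point $\sigma(S)\in S$. No regularity is required. We put

$$\mathcal E_N(\mathcal P)=\inf_{\sigma}\ \inf_{\mathcal A}\ \sup_{T\in\mathcal P}\ \mathbb E\,\|\mathcal A(T)-\sigma(S(T))\|^2 .$$

The following facts are standard.

**Lemma 2.1.**

(i) *A point $z\in C$ equals $P_Cx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$.*

(ii) *$I-G$ is nonexpansive if and only if $\langle Gx-Gy,x-y\rangle\ge\frac12\|Gx-Gy\|^2$ for all $x,y$.*

(iii) *A VI with a Lipschitz continuous, strongly monotone operator on a nonempty closed convex set has exactly one solution.*

We also need a version of Nesterov's accelerated method that evaluates gradients only in $C$.

**Lemma 2.2** (cf. [13]). *Let $\varphi$ be convex with $1$-Lipschitz gradient, let $\epsilon>0$, and let $z$ minimize $\Phi=\varphi+\frac\epsilon2\|\cdot\|^2$ over $C$. Given $y_0=z_0\in C$, put $\theta_k=2/(k+2)$ and*

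$$v_k=(1-\theta_k)y_k+\theta_kz_k,\qquad z_{k+1}=P_C\Big(\frac{\theta_kz_k-\nabla\varphi(v_k)}{\theta_k+\epsilon}\Big),\qquad y_{k+1}=(1-\theta_k)y_k+\theta_kz_{k+1}.$$

*Then $\Phi(y_k)-\Phi(z)\le2\|y_0-z\|^2/(k+1)^2$ for $k\ge1$. Consequently,*

$$\|y_k-z\|\le\frac{2\|y_0-z\|}{(k+1)\sqrt\epsilon}.$$

## 3. A Regularization Method

Let $f:C\to H$ be a $\rho$-contraction, let $x^*=P_Sf(x^*)$, and put $R_f=\|(I-f)x^*\|/(1-\rho)$. The next estimate refines inequality (3.10) of [6].

**Proposition 3.1.** *Let $t\in(0,1)$ and $\epsilon=t/(1-t)$. The solution of (1.2) satisfies*

$$\|x_t-x^*\|\le R_f,\qquad \|x_t-x^*\|^2\le R_f\,d(x_t,S),\qquad r(x_t)\le2\epsilon R_f .$$

*In particular, if $f=0$ and $T\in\mathcal N(\omega,R)$, then*

$$\|x_t-P_S0\|^2\le R\,\omega(2\epsilon R). \tag{3.1}$$

*Proof.* By monotonicity and (1.1), $\langle(I-T)x_t,x_t-x^*\rangle\ge0$. Taking $x=x^*$ in (1.2), we get $\langle(I-f)x_t,x_t-x^*\rangle\le0$. Since $I-f$ is $(1-\rho)$-strongly monotone and $x^*=P_Sf(x^*)$,

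$$(1-\rho)\|x_t-x^*\|^2\le\langle(I-f)x^*,x^*-x_t\rangle\le\langle(I-f)x^*,P_Sx_t-x_t\rangle .$$

This gives the second estimate. The first follows because $d(x_t,S)\le\|x_t-x^*\|$. Hence

$$\|(I-f)x_t\|\le(1-\rho)R_f+(1+\rho)R_f=2R_f.$$

As $x_t=P_C(Tx_t-\epsilon(I-f)x_t)$, the third estimate follows.

If $f=0$, then $R_f=\|x^*\|\le R$ and $\|x_t\|\le2R$. So (1.4) applies at $x_t$ and yields (3.1). ∎

## 4. An Iteration Method

Let $h_0=0$ and $h_n=1+\frac12+\dots+\frac1n$. Put

$$Q_n=nh_n,\qquad p_n=Q_{n+1}-Q_n=1+h_n,\qquad t_n=\frac{p_n}{Q_{n+1}} .$$

Then $t_n\le2/(n+1)$ and $nt_n\to1$, so the parameter conditions of [6, Theorem 4.1] hold. We consider the iteration

$$x_1=0,\qquad x_{n+1}=(1-t_n)P_CTx_n,\quad n\ge1. \tag{4.1}$$

The parameters are slightly larger than the customary $1/(n+1)$. This excess damps oscillations, which we need for the sharp constant.

**Theorem 4.1.** *Let $T\in\mathcal N(\omega,R)$ and $x^*=P_S0$.*

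(i) *For every $N\ge0$,*

$$\|x_{N+1}-x^*\|^2\le16R\,\omega\Big(\frac R{N+1}\Big).$$

(ii) *If $\omega(s)=\kappa s$ with $\kappa>1/2$, then*

$$\|x_{N+1}-x^*\|^2\le\frac{2\kappa-1+o(1)}{N}\,\|x^*\|^2,$$

*where the term $o(1)$ depends only on $\kappa$ and $N$.*

*Proof.* We write $T$ for $P_CT$ and put $a=\|x^*\|$. We may assume that $a>0$. By induction $\|x_n-x^*\|\le a$, so $\|x_n\|\le2a$ and $\|Tx_n\|\le2a$.

(1°) *The residual.* For $n\ge1$ put

$$\Delta_n=Q_nQ_{n+1}\|x_{n+1}-x_n\|^2,\qquad \nu_n=\frac{Q_{n+1}}{Q_n}\|x_{n+1}\|^2=(1-t_n)\|Tx_n\|^2,$$

and let $\nu_0=0$. The numbers

$$A_n=Q_{n+1}^2-Q_nQ_{n+2}=1+h_n+h_nh_{n+1}$$

increase to infinity, and $A_{n-1}\le p_n^2$. Apply the identity

$$\|\alpha x-\beta y\|^2=\alpha\beta\|x-y\|^2+(\alpha-\beta)(\alpha\|x\|^2-\beta\|y\|^2)$$

to $Tx_n=(Q_{n+1}/Q_n)x_{n+1}$ and $Tx_{n+1}=(Q_{n+2}/Q_{n+1})x_{n+2}$. Since $T$ is nonexpansive, we obtain

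$$\Delta_{n+1}\le\Delta_n+A_n(\nu_{n+1}-\nu_n).$$

Also $\Delta_1=A_0(\nu_1-\nu_0)$. Summation by parts, with $A_{-1}=0$, gives

$$\Delta_n\le\sum_{k=0}^{n-1}(A_k-A_{k-1})(\nu_n-\nu_k). \tag{4.2}$$

In particular $\Delta_n\le p_n^2\nu_n$, that is, $\|x_{n+1}-x_n\|\le t_n\|Tx_n\|$. Therefore

$$r(x_n)\le\|x_{n+1}-x_n\|+t_n\|Tx_n\|\le\frac{8a}{n+1}. \tag{4.3}$$

(2°) *The error.* With $x_0=0$, we have for all $n\ge0$

$$Q_n(Tx_n-x^*)=Q_{n+1}(x_{n+1}-x^*)+p_nx^*.$$

Take squared norms. Use $\|Tx_n-x^*\|\le\|x_n-x^*\|$ and

$$\langle x^*,x^*-x\rangle\le\langle x^*,P_Sx-x\rangle\le a\,d(x,S).$$

Summing over $n$, we get

$$Q_{N+1}^2\|x_{N+1}-x^*\|^2\le\sum_{n=0}^Np_n\big(2aQ_{n+1}d(x_{n+1},S)-p_na^2\big). \tag{4.4}$$

By (1.4) and (4.3), for $n\le N$,

$$Q_{n+1}d(x_{n+1},S)\le Q_{n+1}\frac{8(N+1)}{n+1}\,\omega\Big(\frac R{N+1}\Big)\le8Q_{N+1}\,\omega\Big(\frac R{N+1}\Big).$$

Since $\sum_{n=0}^Np_n=Q_{N+1}$, assertion (i) follows.

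(3°) *The sharp constant.* Let $\omega(s)=\kappa s$. All the limits below are uniform in $T$.

Assertion (i) with $R=a$ gives $\|Tx_n-x^*\|\le4a\sqrt{\kappa/n}$. Hence $\|Tx_n\|/a\to1$ and $\nu_n/a^2\to1$. Since $0\le\nu_k\le4a^2$ and $A_n\uparrow\infty$, (4.2) implies that $\Delta_n=o(A_{n-1})a^2$. Thus $\|x_{n+1}-x_n\|=o(t_n)a$.

The first inequality in (4.3) now gives $r(x_n)\le(1+o(1))t_na$, so that

$$Q_{n+1}d(x_{n+1},S)\le(\kappa+o(1))p_na .$$

We insert this in (4.4). Since $\sum p_n^2=\infty$ and $\sum_{n=0}^Np_n^2\le p_NQ_{N+1}$, we obtain

$$\|x_{N+1}-x^*\|^2\le(2\kappa-1+o(1))\,t_Na^2.$$

As $Nt_N\to1$, this proves (ii). ∎

## 5. Lower Bounds for All Methods

In this section $H$ and $C$ are as in Theorem 1.1. By scaling we take $R=1$.

We shall construct several mappings with the same solution set. Each will confine a given method to a neighborhood of its own subspace, and no solution will be close to all these subspaces. We begin with the solution set.

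**Proposition 5.1.** *Let $q>0$, $n\ge1$ and $\varepsilon\in(0,1)$. There exist a Euclidean space $X$ of some dimension $J>n$, a unit vector $e\in X$, and a polyhedron $K\subset X$ with finitely many descriptions*

$$K=\{x\in X:\langle c_j,x\rangle\ge\beta_j,\ 1\le j\le J\},$$

*numbered $\ell=1,\dots,m$. In each description $c_1,\dots,c_J$ is a basis of $X$, and*

(a) *$\langle c_i,c_j\rangle\le1+q\delta_{ij}$, with equality if $i\le n$;*

(b) *$\langle c_j,e\rangle\ge1\ge\beta_j$ for all $j$;*

(c) *$\beta_i>1-\varepsilon$ and $\beta_i>\beta_j$ whenever $i\le n$ and $j>i$.*

*Moreover, if $Y_\ell$ is the span of $c_1,\dots,c_n$ in the $\ell$-th description, then*

$$\frac1m\sum_{\ell=1}^md(s,Y_\ell)^2\ge\frac q{n+q}-\varepsilon,\qquad s\in K. \tag{5.1}$$

*Proof.* Let $m\ge2$ and $J=mn$, and let $\theta\in(1-\varepsilon,1)$ be close to $1$. Choose a basis $\{a_{\ell i}:\ell\le m,\ i\le n\}$ of $X=\mathbb R^J$ with

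$$\langle a_{\ell i},a_{\ell j}\rangle=1+q\delta_{ij},\qquad\langle a_{\ell i},a_{\ell'j}\rangle=1/\theta\quad(\ell\ne\ell').$$

Such a basis exists because this Gram matrix is positive definite at $\theta=1$, and hence for $\theta$ near $1$. Fix $1\ge b_1>\dots>b_n>\theta$, and define $K$ by the inequalities $\langle a_{\ell i},x\rangle\ge b_i$.

In the $\ell$-th description we list first the $n$ inequalities of block $\ell$, in order. We then list all the others, each multiplied by $\theta$. This gives (a), (c) and $\beta_j\le1$.

Let $\bar a$ be the mean of all the $a_{\ell i}$, and put $\gamma=\|\bar a\|$ and $e=\bar a/\gamma$. The row sums of the Gram matrix are equal, so $\langle a_{\ell i},e\rangle=\gamma$. As $\theta\uparrow1$, we have $\gamma^2\to1+q/J$. Hence $\theta\gamma\ge1$ for $\theta$ near $1$, which proves (b). Also, every $s\in K$ satisfies $\gamma\|s\|\ge\langle\bar a,s\rangle\ge\theta$.

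It remains to prove (5.1). If $y=\sum_i\xi_ia_{\ell i}$, then

$$\|y\|^2=\Big(\sum\xi_i\Big)^2+q\sum\xi_i^2\ge\frac{n+q}n\Big(\sum\xi_i\Big)^2 .$$

Consequently, for $y\in Y_\ell$ and $y'\in Y_{\ell'}$ with $\ell\ne\ell'$,

$$|\langle y,y'\rangle|\le\chi\|y\|\|y'\|,\qquad\chi=\frac n{\theta(n+q)} .$$

We may assume that $\chi<1$. Given $s\in K$, put $y_\ell=P_{Y_\ell}s$ and $\Sigma=\sum\|y_\ell\|^2$. Then

$$\Sigma=\Big\langle s,\sum y_\ell\Big\rangle\le\|s\|\sqrt{(1+(m-1)\chi)\Sigma}.$$

It follows that

$$\frac1m\sum_\ell d(s,Y_\ell)^2=\|s\|^2-\frac\Sigma m\ge\Big(1-\frac1m\Big)(1-\chi)\frac{\theta^2}{\gamma^2}.$$

Choosing first $m$ large and then $\theta$ close to $1$ gives (5.1). ∎

For the next two propositions we fix one description. Let $V_k=\operatorname{span}\{c_1,\dots,c_k\}$, with $V_0=\{0\}$, and let $\Pi_k$ be the orthogonal projection onto $V_k$. We call $G:X\to X$ *chained from $k_0$* if there is $\eta>0$ such that

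$$Gx=G(\Pi_{k+1}x)\in V_{k+1}\qquad\text{whenever } k_0\le k<n\text{ and } d(x,V_k)\le\eta. \tag{5.2}$$

A differentiable function $\varphi$ is *chained from $k_0$* if $\nabla\varphi$ satisfies (5.2) and $\varphi(x)=\varphi(\Pi_{k+1}x)$ for the same $k$ and $x$.

Let $M$ be a real $J\times J$ matrix such that

(M1) $\lambda^{\mathsf T}M\lambda\ge\frac12\|\sum_j\lambda_jc_j\|^2$ for all $\lambda\in\mathbb R^J$;

(M2) $M_{ji}\ge M_{ki}$ whenever $i\le k\le n$ and $j>k$;

(M3) $M_{ij}\le\kappa$ for all $i,j$.

Put $w_j(x)=\beta_j-\langle c_j,x\rangle$. By (M1), the complementarity problem

$$\lambda\ge0,\qquad M\lambda\ge w(x),\qquad\lambda^{\mathsf T}(M\lambda-w(x))=0 \tag{5.3}$$

is a strongly monotone VI on $\mathbb R^J_+$. It therefore has a unique solution $\lambda(x)$. Define

$$Gx=-\sum_j\lambda_j(x)c_j .$$

**Proposition 5.2.** *The mapping $I-G$ is nonexpansive, and $G$ is chained from $0$. The zero set of $G$ is $K$, and*

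$$d(x,K)\le-\kappa\langle Gx,e\rangle\le\kappa\|Gx\|,\qquad x\in X. \tag{5.4}$$

*Proof.* Let $\zeta=\lambda(x)-\lambda(y)$. By (5.3) and (M1),

$$\langle Gx-Gy,x-y\rangle=\zeta^{\mathsf T}(w(x)-w(y))\ge\zeta^{\mathsf T}M\zeta\ge\tfrac12\|Gx-Gy\|^2 . \tag{5.5}$$

So $I-G$ is nonexpansive.

Put $\Lambda=\sum_j\lambda_j(x)$. By (5.3) and (M3), $w_j(x)\le\kappa\Lambda$ for all $j$. By (b), $x+\kappa\Lambda e\in K$ and $\Lambda\le-\langle Gx,e\rangle$. This proves (5.4). If $x\in K$, then $w(x)\le0$ and $\lambda(x)=0$. Hence the zero set of $G$ is $K$.

Now let $0\le k<n$ and $j>k+1$. By (a), $c_j-c_{k+1}$ is orthogonal to $V_k$, and by (c), $\beta_j<\beta_{k+1}$. So there is $\eta>0$, valid for all such $k$ and $j$, for which

$$d(x,V_k)\le\eta\quad\Longrightarrow\quad w_j(x)\le w_{k+1}(x).$$

For such an $x$, solve the problem (5.3) restricted to the first $k+1$ indices, and extend its solution $\lambda$ by zeros. By (M2),

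$$(M\lambda)_j\ge(M\lambda)_{k+1}\ge w_{k+1}(x)\ge w_j(x),\qquad j>k+1 .$$

Thus $\lambda$ solves the full problem, and $Gx\in V_{k+1}$. The point $\Pi_{k+1}x$ is also within $\eta$ of $V_k$, and it gives the same restricted problem. Therefore $\lambda(x)=\lambda(\Pi_{k+1}x)$, which proves (5.2). ∎

For a nonlinear modulus we must make $G$ larger far from $K$ without disclosing further directions.

**Proposition 5.3.** *Suppose that $n=2N$ and $\varepsilon\le q/N$. There is a closed convex set $L\supset K$ such that $\frac12d(\cdot,L)^2$ and*

$$G'=\tfrac12(G+I-P_L)$$

*are chained from $N$. The mapping $I-G'$ is nonexpansive, the zero set of $G'$ is $K$, and*

$$d(x,K)\le\min\{2\kappa\|G'x\|,\ 2\|G'x\|+6q/N\},\qquad x\in X. \tag{5.6}$$

*Proof.* (1°) *The set $L$.* Let $s\in K$ and $N\le k\le n$. Write $\Pi_ks=\sum_{i\le k}\xi_ic_i$ and $\xi=\sum\xi_i$. The point $\Pi_ks$ satisfies the first $k$ inequalities defining $K$. Adding them, we get $(k+q)\xi\ge k(1-\varepsilon)$. Hence, for $j>k$,

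$$w_j(\Pi_ks)=\beta_j-\xi\le\varepsilon+\frac q{k+q}\le\frac{2q}N .$$

By (b), it follows that $d(\Pi_ks,K)\le2q/N$.

Let $L_0$ be the closed convex hull of $K$ and the sets $\Pi_kK$, $N\le k\le n$. Let $u_1,\dots,u_J$ be the Gram–Schmidt orthonormalization of $c_1,\dots,c_J$. Let $Z$ be the cube $[-\eta,\eta]^J$ in this basis, where $0<\eta\sqrt J\le q/N$. Put $L=L_0+Z$. Every point of $L$ is within $\delta=3q/N$ of $K$. For $N\le k\le n$, the projection $\Pi_k$ maps each of $L_0$, $Z$ and $L$ into itself.

(2°) *The chain property.* Let $N\le k<n$ and $x=v+h$, where $v=\Pi_kx$ and $\|h\|\le\eta$. Put $p=P_Lv$. Since $\Pi_kp\in L$ is at least as close to $v$ as $p$ is, we have $p\in V_k$. Thus $p\in\Pi_kL_0+\Pi_kZ$, and so $p+h\in L$. For $y\in L$,

$$\langle x-(p+h),\,y-(p+h)\rangle=\langle v-p,y-p\rangle\le0 .$$

Hence $x-P_Lx=v-P_Lv\in V_k$, and this vector depends only on $\Pi_kx$. Since $I-P_L$ is the gradient of $\frac12d(\cdot,L)^2$, both chain assertions follow.

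(3°) *The error bound.* The mapping $I-G'$ is the mean of $I-G$ and $P_L$, so it is nonexpansive. Clearly $G'=0$ on $K$.

The closed convex set $L$ contains the ray $\{te:t\ge1\}$. Therefore $L+e\subset L$ and $\langle x-P_Lx,e\rangle\le0$. Together with (5.4), this gives $d(x,K)\le2\kappa\|G'x\|$.

Finally, let $s=P_Kx$ and $b=\|x-s\|$. Since $\langle Gx,x-s\rangle\ge0$ and $d(x,L)\ge b-\delta$,

$$2b\|G'x\|\ge\langle x-P_Lx,x-s\rangle\ge d(x,L)^2\ge b^2-2\delta b .$$

This completes the proof of (5.6), which also shows that $G'$ has no zeros outside $K$. ∎

We now place these mappings in $H$.

**Proposition 5.4.** *Let $N\le n$. For each description $\ell$, let $G_\ell$ be chained from $n-N$ and have zero set $K$. Assume that $I-G_\ell$ is nonexpansive and that*

$$d(x,K)\le\omega(\|G_\ell x\|),\qquad x\in X,\ \|x\|\le2. \tag{5.7}$$

*For a linear isometry $U:X\to H$, let $T_{\ell,U}$ be the restriction of $I-UG_\ell U^*$ to $C$.*

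(i) *The mappings $T_{1,U},\dots,T_{m,U}$ belong to $\mathcal N(\omega,1)$ and have the same solution set $S_U=\{x\in C:U^*x\in K\}$.*

(ii) *For every $N$-step method $\mathcal A$ there is $U$ such that*

$$\frac1m\sum_{\ell=1}^m\mathbb E\|\mathcal A(T_{\ell,U})-s\|^2\ge\frac q{n+q}-2\varepsilon\qquad\text{for all } s\in S_U. \tag{5.8}$$

*If $G_\ell=\nabla\varphi_\ell$ with $\varphi_\ell$ chained from $n-N$, then* (ii) *also holds for methods that receive the values of $\varphi_\ell\circ U^*$.*

*Proof.* (i) Write $T=T_{\ell,U}$. It is nonexpansive by Lemma 2.1(ii), and it fixes the unit vector $Ue\in C$. If $x$ solves (1.1), then

$$0\ge\langle x-Tx,x-Ue\rangle\ge\tfrac12\|x-Tx\|^2,$$

so $x\in S_U$. The converse is clear.

If $\|x\|\le2$, then $Tx$ and the projection of $x$ onto $\{y:U^*y\in K\}$ are both within $3$ of $Ue$. Hence they lie in $C$. Thus $r(x)=\|G_\ell U^*x\|$ and $d(x,S_U)=d(U^*x,K)$, and (1.4) follows from (5.7).

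(ii) Let $B=\sup_{x\in C}\|x\|$, and let $\eta\in(0,1)$ be so small that (5.2) holds for every $\ell$. Choose $U$ uniformly at random among the isometries into a fixed $D$-dimensional subspace of $H$, independently of the seed.

Fix $\ell$, and let $u_1,\dots,u_J$ be the Gram–Schmidt basis of that description. Put $k(j)=n-N+j-1$. Consider an auxiliary run of $\mathcal A$ in which the $j$-th answer is

$$x_j-U\Pi_{k(j)+1}G_\ell(\Pi_{k(j)+1}U^*x_j),$$

together with $\varphi_\ell(\Pi_{k(j)+1}U^*x_j)$ if function values are supplied. In this run each $x_j$, $1\le j\le N+1$, is a function of the seed and of $Uu_1,\dots,Uu_{k(j)}$.

Conditionally on these data, each $Uu_i$ with $i>k(j)$ is uniformly distributed on the unit sphere of a subspace of dimension $D-k(j)$. Therefore

$$\mathbb E\,d(U^*x_j,V_{k(j)})^2=\sum_{i>k(j)}\mathbb E\langle x_j,Uu_i\rangle^2\le\frac{JB^2}{D-J}.$$

Take $D$ large. By Markov's inequality, with probability at least $1-\eta$ we have $d(U^*x_j,V_{k(j)})\le\eta$ for all $j$ in all $m$ auxiliary runs. By Fubini's theorem, we can fix $U$ so that this event has probability at least $1-\eta$ with respect to the seed alone.

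On this event, (5.2) and induction on $j$ show that each auxiliary run coincides with the true run on $T_{\ell,U}$. In particular $d(U^*\mathcal A(T_{\ell,U}),Y_\ell)\le\eta$. For every $s\in S_U$ we then have

$$\|\mathcal A(T_{\ell,U})-s\|\ge d(U^*s,Y_\ell)-\eta,$$

and hence

$$\|\mathcal A(T_{\ell,U})-s\|^2\ge d(U^*s,Y_\ell)^2-2B\eta.$$

By (5.1), the left side of (5.8) is at least $(1-\eta)\big(\frac q{n+q}-\varepsilon-2B\eta\big)$. This proves (5.8) if $\eta$ was chosen small enough. ∎

Since (5.8) holds for every $s\in S_U$, it holds for $s=\sigma(S_U)$, whatever the rule $\sigma$ is.

**Theorem 5.5.** *Let $H$ and $C$ be as in Theorem 1.1, and let $N\ge1$.*

(i) *If $\omega(s)=\kappa s$ with $\kappa>1/2$, then*

$$\mathcal E_N(\mathcal N(\omega,R))\ge\frac{(2\kappa-1)R^2}{N+2\kappa-1}.$$

(ii) *If $\omega$ is a modulus with $\omega(R)\ge4R$, then*

$$\mathcal E_N(\mathcal N(\omega,R))\ge\frac R{113}\min\{R,\omega(R/N)\}.$$

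*Proof.* Let $R=1$. For each description take

$$M_{ij}=\tfrac12\langle c_i,c_j\rangle+\tfrac q2\operatorname{sgn}(i-j). \tag{5.9}$$

The second term is antisymmetric, so (M1) holds with equality. By (a), all entries are at most $(1+q)/2$, and $M_{ji}=(1+q)/2$ whenever $i\le n$ and $j\ge i$. Thus (M2) and (M3) hold with $\kappa=(1+q)/2$.

(i) Take $q=2\kappa-1$ and $n=N$. Apply Proposition 5.4 to the mappings of Proposition 5.2, and let $\varepsilon\to0$.

(ii) Put $\tau=1/N$ and

$$\Omega=\omega(\tau),\qquad q=N\Omega/56,\qquad n=2N. \tag{5.10}$$

Since $\omega(s)\ge4s$ for $s\le1$, we have $\Omega/\tau\ge4$. As $2\kappa=1+q$, it follows that

$$2\kappa\le\Omega/\tau. \tag{5.11}$$

We check (5.7) for the mappings $G'$ of Proposition 5.3. Let $\|x\|\le2$ and $s=\|G'x\|$.

- If $s\le\tau$, then (5.6) and (5.11) give $d(x,K)\le\Omega s/\tau\le\omega(s)$.
- If $\tau\le s\le1$, then (5.6) gives $d(x,K)\le2s+\Omega/2\le\omega(s)$.
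- If $s\ge1$, then $d(x,K)\le\|x-e\|\le3\le\omega(s)$.

Proposition 5.4, with $\varepsilon\to0$, now yields the lower bound

$$\frac q{2N+q}=\frac\Omega{112+\Omega}\ge\frac{\min\{1,\Omega\}}{113}.\qquad∎$$

Theorems 4.1 and 5.5 prove parts (i) and (ii) of Theorem 1.1. The trivial upper bound $R^2$ is obtained by returning $0$.

**Remark.** Replacing $T$ by $P_CT$ changes neither $S$ nor $r$, and a value of $P_CT$ can be computed from a value of $T$. Hence Theorem 5.5 remains true for self-mappings of $C$, the setting of [6].

## 6. Application in Minimization

Consider the problem

$$\min_{x\in C}\varphi(x),\qquad\varphi\in\mathcal G(\omega,R). \tag{6.1}$$

Theorem 4.1 applies with $T=I-\nabla\varphi$. However, the regularized problems can now be solved faster.

Put $\bar y_0=0$. For $j\ge1$, let $\bar y_j$ be the result of $2^{j+3}$ steps of the method in Lemma 2.2, started at $\bar y_{j-1}$, with $\epsilon=4^{-j}$. Let $\hat x_N$ be the last point $\bar y_j$ completed within $N$ gradient evaluations. This procedure uses neither $\omega$ nor $R$.

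**Theorem 6.1.** *Let $N\ge1$.*

(I) *If $\varphi\in\mathcal G(\omega,R)$ and $x^*$ is the minimum-norm solution of (6.1), then*

$$\|\hat x_N-x^*\|^2\le12800\,R\,\omega(R/N^2).$$

(II) *If $H$ and $C$ are as in Theorem 1.1 and $\omega(R)\ge4R$, then*

$$\mathcal E_N(\mathcal G(\omega,R))\ge\frac R{113}\min\{R,\omega(R/N^2)\}.$$

*Proof.* (I) Put $b_j=(R\,\omega(2\cdot4^{-j}R))^{1/2}$, so that $b_{j-1}\le2b_j$. The minimizer of $\varphi+\frac12 4^{-j}\|\cdot\|^2$ over $C$ solves (1.2) with $f=0$ and $t/(1-t)=4^{-j}$. By (3.1), it is within $b_j$ of $x^*$.

By Lemma 2.2, stage $j$ reduces the distance to this minimizer by a factor of at least $4$. Hence

$$\|\bar y_j-x^*\|\le\tfrac14\|\bar y_{j-1}-x^*\|+\tfrac54b_j .$$

Since $r(0)\le2R$, we have $\|\bar y_0-x^*\|^2\le R\,d(0,S)\le b_0^2$. By induction, $\|\bar y_j-x^*\|\le\frac52b_j$.

The first $j$ stages use $2^{j+4}-16$ evaluations. So $\hat x_N=\bar y_j$ for some $j$ with $2^{j+5}>N$. Then $b_j^2\le2048R\,\omega(R/N^2)$, and (I) follows.

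(II) Let $R=1$. We use the polyhedron of Section 5, and replace (5.9) by the symmetric matrix

$$M_{ij}=\langle c_i,c_j\rangle+\mu_i\mu_j,\qquad\mu_j=\sqrt{3q\min\{j,n+1\}} .$$

It satisfies (M1), even without the factor $\frac12$. Condition (M2) for $i<k$ holds because $\{\mu_j\}$ is nondecreasing. For $i=k\le n$ and $j>k$ it follows from

$$\mu_k(\mu_j-\mu_k)\ge3q\big(\sqrt{k(k+1)}-k\big)\ge3q(\sqrt2-1)\ge q .$$

Condition (M3) holds with $\kappa=1+7qn$.

Define the finite convex function

$$\psi(x)=\max_{\lambda\ge0}\big\{\lambda^{\mathsf T}w(x)-\tfrac12\lambda^{\mathsf T}M\lambda\big\}.$$

Since $M$ is symmetric and positive definite, the maximizer is the solution $\lambda(x)$ of (5.3). Hence $Gx$ is a subgradient of $\psi$ at $x$. Inequality (5.5) now holds without the factor $\frac12$, so $G$ is $1$-Lipschitz. It follows that $\psi$ is differentiable and $\nabla\psi=G$. Moreover $\psi(x)=\frac12\lambda(x)^{\mathsf T}M\lambda(x)$, so the proof of Proposition 5.2 shows that $\psi$ is chained from $0$.

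Take $\tau=1/N^2$ and define $\Omega$, $q$, $n$ by (5.10). Since $N^2\Omega\ge4$,

$$2\kappa=2+\tfrac12N^2\Omega\le\Omega/\tau .$$

This is (5.11), so $G'$ satisfies (5.7) exactly as in the proof of Theorem 5.5(ii).

The mapping $G'$ is the gradient of $\frac12\psi+\frac14d(\cdot,L)^2$. This function is convex, has a $1$-Lipschitz gradient, and is chained from $N$. Denote it by $\varphi_\ell$ for the $\ell$-th description. By Proposition 5.4, the functions $\varphi_\ell\circ U^*$ belong to $\mathcal G(\omega,1)$ and have the same minimizers over $C$, and (5.8) holds for a suitable $U$. Letting $\varepsilon\to0$ gives the lower bound $\Omega/(112+\Omega)$, which proves (II). ∎

This proves part (iii) of Theorem 1.1.

## References

1. K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G. I. Shamir, Reproducibility in optimization: theoretical framework and limits, *Adv. Neural Inf. Process. Syst.*, **35** (2022).

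2. H. H. Bauschke, D. Noll and H. M. Phan, Linear and strong convergence of algorithms involving averaged nonexpansive operators, *J. Math. Anal. Appl.*, **421** (2015), 1-20.

3. F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, **24** (1967), 82-90.

4. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71-120.

5. P. Chen, X. Shi, R. Jiang and J. Wang, Penalty-based methods for simple bilevel optimization under Hölderian error bounds, *Adv. Neural Inf. Process. Syst.*, **37** (2024).

6. R. Chen, Y. Su and H. K. Xu, Regularization and iteration methods for a class of monotone variational inequalities, *Taiwanese J. Math.*, **13** (2009), 739-752.

7. C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, **31** (2015), 1-14.

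8. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.

9. F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, **15** (2021), 405-418.

10. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

11. J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: *Proceedings of the 39th International Conference on Machine Learning*, 2022.

12. S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, **27** (2017), 640-660.

13. P. Tseng, Approximation accuracy, gradient methods, and error bound for structured convex optimization, *Math. Program.*, **125** (2010), 263-295.

14. B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inf. Process. Syst.*, **29** (2016).

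15. H. Zhang, L. Chen, J. Xu and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, *Adv. Neural Inf. Process. Syst.*, **37** (2024).
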